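\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eps}{\varepsilon}

\title{Flow Trackers Are Necessary:\\ A Converse Theorem for Continuous-time Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Touri and Gharesifard showed that any flow tracker, a distributed dynamics that integrates the average input and lets each agent observe the result, can be turned into a solver for distributed optimization. We prove a converse. Consider anonymous agents with smooth, time-invariant, nonlinear dynamics of any finite dimension, which come to an exponentially semistable rest after arbitrary switching among weight-balanced graphs. We show that they always find the exact minimizer if and only if they obey a linear conservation law: each agent's final gradient is its net inflow under the Laplacian flow of one common function of the messages. The law is exact and holds along trajectories arbitrarily far from equilibrium. Under Laplacian coupling, the state of every agent must contain a linear integrator, so that the algorithm contains the averaging flow tracker. We deduce a quadratic lower bound on convergence time that holds for any amount of local memory, and the impossibility of exact optimization over scalar sine or hyperbolic tangent links. On undirected graphs, exactly one further type of conserved flow is possible.
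\end{abstract}

\section{Introduction}

In distributed optimization, each agent of a network holds a private cost, and the agents must agree on a minimizer of the sum by communicating with their neighbors. Many algorithms do this exactly, with constant gains, while the network changes. Examples are gradient tracking~\cite{NOS}, proportional-integral dynamics~\cite{KCM} and zero-gradient-sum dynamics~\cite{LT}. Each of them maintains a sum, over all agents, that communication cannot alter.

Touri and Gharesifard~\cite{TG} made such a property an axiom. Their \emph{flow trackers} are dynamics whose average state is driven only by the average input and is observed by every agent. They proved that gradient feedback with a diminishing step-size turns any flow tracker into an optimizer, and they exhibited several known algorithms as instances. This raises the question of whether the mechanism is a convenient design choice or is forced by the problem. In control theory, results of the second kind are known as internal model principles~\cite{FW,WSA}. We briefly review those available for optimization.

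\emph{Linear dynamics:} The closest work is that of Van Scoy and Lessard~\cite{VL}. They consider algorithms that are linear time-invariant systems in feedback with the gradients and a fixed Laplacian, and they factor each one into an optimization method and a consensus estimator. A canonical form for linear algorithms with two states per agent is given in~\cite{SVL}, and internal model factorizations of linear first-order methods are developed in~\cite{MSJI}. Gradient tracking is interpreted as integral action in~\cite{NBMN}. The necessity arguments in this line of work use transfer functions or linear regulator equations.

\emph{Nonlinear dynamics:} Less is known here. An internal model principle for centralized time-varying optimization is proved in~\cite{BV}. For networks, there are obstructions for agents that store only their current estimate. Shi, Proutiere and Johansson~\cite{SPJ} show that, in their model, exactness then requires a common minimizer. Olshevsky and Tsitsiklis~\cite{OT} show that smooth averaging on a path then needs on the order of $n^2$ steps, and they ask what additional memory can gain. We know of no structure theorem for nonlinear agents with internal states.

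Our objective is to provide one. We assume no linearity, and we place no restriction on how an agent uses its cost. The linear structure appears in the conclusion.

\subsection{Statement of contributions}
We prove that a smooth, anonymous, exponentially semistable protocol is exact on switching weight-balanced networks if and only if it satisfies an explicit conservation law (Theorem~\ref{thm:main}). Under Laplacian coupling, the conserved quantity is a linear integral of the received signal, and the agents store such an integral in their states (Theorem~\ref{thm:tracker}). When agents exchange only their estimates and convergence is global, we give a formula for this first integral (Theorem~\ref{thm:explicit}). We then derive a trade-off between speed and sensitivity (Theorem~\ref{thm:speed}), an impossibility result for nonlinear links (Theorem~\ref{thm:links}), and the corresponding classification for undirected networks (Theorem~\ref{thm:undirected}).

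The proof differentiates exactness twice over: once with respect to the number of copies of an agent, and once with respect to the weight of a cycle that joins networks of different ages. Copying agents is a classical device for anonymous networks~\cite{Ang}, and the derivative with respect to multiplicity is the influence function of statistics~\cite{Ham}. To our knowledge, their use in deriving a conservation law is new.

\subsection{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and the problem. Section~\ref{sec:main} presents the model and the main results, and Section~\ref{sec:impl} discusses their implications. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} concludes. One technical lemma is proved in the Appendix.

\section{Mathematical Preliminaries}\label{sec:prelim}

Let $[n]=\{1,\dots,n\}$. Vectors are columns, $\|\cdot\|$ is the Euclidean norm or the norm it induces, and $D$ denotes a derivative. A bold letter collects the variables of all agents, and a bar denotes their average.

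A \emph{weight matrix} $A=(a_{ij})$ has nonnegative entries, and $a_{ij}>0$ means that agent $i$ listens to agent $j$. It is \emph{weight-balanced} if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. Its Laplacian acts by $(L\mathbf x)_i=\sum_ja_{ij}(x_i-x_j)$, and $L^\dagger$ is the pseudoinverse of $L$. By the \emph{complete graph} we always mean the weights $a_{ij}=1/n$.

The basic flow tracker of~\cite[Section~5.1]{TG} is the averaging dynamics
\begin{equation}\label{eq:tracker}
\dot{\mathbf x}=-L(t)\mathbf x+\mathbf u .
\end{equation}
On weight-balanced networks it satisfies $\dot{\bar x}=\bar u$.

\section{Problem Formulation}\label{sec:problem}

Each agent $i\in[n]$ has a cost $f_i:\R^d\to\R$ from a class $\F$. The agents seek
\[
x^*=\operatorname*{argmin}_{x\in\R^d}F(x),\qquad F=\sum_{i=1}^nf_i .
\]
\begin{assumption}[Assumption on the Objective Functions]\label{as:cost}
The members of $\F$ are $C^2$ and strongly convex, and $\F$ contains $q_b(x)=\frac12\|x-b\|^2$ for every $b\in\R^d$.
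\end{assumption}
A smaller class asks less of an algorithm. For the smallest class, $\F=\{q_b\}$, the problem is distributed averaging. The agents have no identifiers, no common starting time, and no knowledge of $n$.

\section{A Conservation Law for Distributed Optimization}\label{sec:main}

A \emph{protocol} is a dynamics of the form
\begin{equation}\label{eq:protocol}
\dot\xi_i=p_{f_i}(\xi_i,v_i),\qquad
v_i=\sum_{j=1}^na_{ij}(t)\,\Gamma(m_i,m_j),\qquad
m_i=\mu_{f_i}(\xi_i),\qquad y_i=h_{f_i}(\xi_i),
\end{equation}
where
\begin{enumerate}[a.]
\item the state $\xi_i$ lies in an open subset of a Euclidean space, and starts in a prescribed nonempty set $Q_{f_i}$,
\item $m_i\in\R^k$ is the message, $v_i\in\R^K$ is the received signal, and $y_i\in\R^d$ is the estimate of $x^*$, and
\item the maps $p_f,\mu_f,h_f$ and $\Gamma$ are $C^2$, with $\Gamma(m,m)=0$.
\end{enumerate}
The dependence on $f$ is arbitrary, so agents may use Hessians, proximal maps or global information about their own costs. The coupling is \emph{Laplacian} if $\Gamma(m,m')=m'-m$, that is, if $\mathbf v=-L(t)\mathbf m$.

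\begin{definition}
An \emph{execution} is specified by a number $n\ge1$ of agents, their costs, their initial states, their starting times $t_i\geq0$, and a right-continuous, piecewise constant, weight-balanced $A(t)$. Before $t_i$, agent $i$ has no links and its state is frozen. The execution is \emph{eventually complete} if the graph is complete for all large $t$.
\end{definition}

\begin{definition}\label{def:rest}
A configuration $\bxi^*$ is \emph{at rest} if $p_{f_i}(\xi_i^*,0)=0$ and $\Gamma(m_i^*,m_j^*)=0$ for all $i,j$. It is \emph{stable} if, for some $c,\gamma>0$, every solution on the complete graph that starts close enough to $\bxi^*$ converges to a rest configuration $\bxi(\infty)$, with
\begin{equation}\label{eq:stable}
\|\bxi(t)-\bxi(\infty)\|\le ce^{-\gamma t}\|\bxi(0)-\bxi^*\| .
\end{equation}
An execution is \emph{convergent} if it converges to a rest configuration.
\end{definition}

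A rest configuration is an equilibrium for every graph. For additive dynamics $\dot\xi_i=p_{f_i}(\xi_i)+\sum_ja_{ij}\Gamma(\xi_i,\xi_j)$ the two notions coincide. Stability in our sense is local exponential semistability. It requires the agents to settle again after a small perturbation, but not necessarily at the minimizer.

\begin{assumption}[Assumption on the Protocol]\label{as:protocol}
Every execution is defined for all $t\ge0$. Every eventually complete execution is convergent, and its estimates have a common limit $y^*$. The limit of every convergent execution is stable.
\end{assumption}

Both assumptions are in force from now on. We call the protocol \emph{exact} if $y^*=x^*$ in every eventually complete execution. No convergence is required on other networks, and no constant needs to be uniform in $n$.

For a configuration $\bxi$ whose solution on the complete graph converges, define the \emph{residual}
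\[
\rho(\bxi)=\sum_{i=1}^n\nabla f_i(y_i(\infty)).
\]
By Lemma~\ref{lem:limit}, $\rho$ is $C^1$ near any stable $\bxi^*$. The \emph{sensitivity} of $\bxi^*$ is
\[
S(\bxi^*)=D_{\xi_1}\rho(\bxi^*)\,D_vp_{f_1}(\xi_1^*,0)\in\R^{d\times K}.
\]
It is the first-order change in the residual per unit integral of a disturbance added to $v_1$ at rest. Our main result is the following.

\begin{theorem}\label{thm:main}
A protocol is exact if and only if every eventually complete execution satisfies
\begin{equation}\label{eq:law}
\nabla f_i(y^*)=\int_0^\infty\sum_{j=1}^na_{ij}(t)\big(\chi(m_j(t))-\chi(m_i(t))\big)\,dt
\qquad\text{for all } i\in[n],
\end{equation}
where $\bxi^*$ is the limit of the execution and $\chi(m)=S(\bxi^*)\,\Gamma(m_1^*,m)$.
\end{theorem}

Exactness only says that the $n$ gradients add up to zero. The theorem determines each of them. Moreover, $\chi$ is computed from the final equilibrium alone, yet~\eqref{eq:law} holds without error over the entire nonlinear transient.

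For Laplacian coupling we can say more. Put $z_i(t)=\int_0^tv_i(s)\,ds$. In a convergent execution the messages now have a common limit $m^*$. We call the protocol \emph{simple} if $m^*$ is determined by $x^*$. This is the case when agents transmit only their estimates, or their estimates together with variables that tend to zero, as in gradient tracking.

\begin{theorem}\label{thm:tracker}
Consider an exact protocol with Laplacian coupling.
\begin{enumerate}[(a)]
\item For each $m^*\in\R^k$ there is a matrix $\Lambda(m^*)\in\R^{d\times k}$ with the following property. In every convergent execution with limit message $m^*$ in which the limits $z_i(\infty)$ exist,
\begin{equation}\label{eq:linear}
\nabla f_i(x^*)=S(\bxi^*)z_i(\infty)=\Lambda(m^*)z_i(\infty)\qquad\text{for all }i .
\end{equation}
\item There are a constant matrix $C$ of rank at least $d$ and functions $\zeta_f$, $f\in\F$, such that in every execution
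\begin{equation}\label{eq:state}
\zeta_{f_i}(\xi_i(t))=Cz_i(t)\qquad\text{for all $i$ and $t$}.
\end{equation}
In particular, $\sum_i\zeta_{f_i}(\xi_i(t))=0$ at all times.
\item There is a fixed run $E_0$ of finitely many agents on a bounded time interval with the following property. If some of the agents of an eventually complete execution begin by performing $E_0$ in isolation, then its limit message satisfies $\Lambda(m^*)=N(m^*)C$ for some matrix $N(m^*)$. If the protocol is simple, this factorization holds for every limit message.
\end{enumerate}
\end{theorem}

Thus the variables $x_i=Cm_i$ obey the flow tracker~\eqref{eq:tracker}, with
\[
u_i=\frac{d}{dt}\big(C\mu_{f_i}(\xi_i)-\zeta_{f_i}(\xi_i)\big).
\]
The point is that $u_i$ is the derivative of a function of the agent's own state. Part~(c) says that the integrator of this tracker carries the optimal gradients.

\section{Implications}\label{sec:impl}

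We now specialize these results to several settings.

\subsection{Distributed Optimization by Exchanging Estimates}

Theorem~\ref{thm:tracker} makes no claim about the regularity of $\zeta_f$. Under global convergence, and when only estimates are exchanged, there is a smooth formula.

\begin{theorem}\label{thm:explicit}
Consider an exact protocol with Laplacian coupling and $m_i=y_i$. Suppose that, for every $n\ge1$, every solution on the complete graph converges to a stable rest configuration. Suppose also that the parameter $b$ of a cost $q_b$ enters only through the initial state, and that $Q_{q_b}$ contains a point $\xi^0(b)$ that is $C^1$ in $b$. Let $Y_f(\xi)$ be the limiting estimate of an isolated agent with cost $f$ and state $\xi$. Then $\Lambda(x)$ is invertible for all $x$, and~\eqref{eq:state} holds with $C=I$ and the $C^1$ functions
\[
\zeta_f(\xi)=\Lambda(Y_f(\xi))^{-1}\,\nabla f(Y_f(\xi)).
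\]
\end{theorem}

Up to a matrix factor, the conserved quantity is therefore the gradient at the point where the agent would settle if it were disconnected.

To illustrate the assumptions, let the costs be $C^3$ with Lipschitz gradients, and take the dynamics of~\cite{KCM} with unit gains:
\[
\dot y_i=-\nabla f_i(y_i)+z_i+v_i,\qquad \dot z_i=v_i,\qquad m_i=y_i,\qquad z_i(0)=0 .
\]
The sum $\sum_iz_i$ is constant. There is exactly one rest configuration with a given sum, and it depends on that sum in a Lipschitz way. Let $\tilde{\mathbf y},\tilde{\mathbf z}$ be the deviations from it. Let $\nu$ be a common strong convexity constant of the $n$ costs, and $\ell$ a common Lipschitz constant of their gradients. On the complete graph, for $0<\delta<1$, the function $W=\frac12\|\tilde{\mathbf y}\|^2+\frac12\|\tilde{\mathbf z}\|^2-\delta\langle\tilde{\mathbf y},\tilde{\mathbf z}\rangle$ satisfies
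\[
\dot W\le-\nu\|\tilde{\mathbf y}\|^2-\delta\|\tilde{\mathbf z}\|^2+\delta(\ell+1)\|\tilde{\mathbf y}\|\|\tilde{\mathbf z}\| .
\]
For small $\delta$ this gives global exponential convergence, Assumption~\ref{as:protocol} and exactness. The same holds when $b$ is stored as a constant state. Here $\Lambda=I$ and $Y_f(y,z)=(\nabla f)^{-1}(z)$, so the formula returns $\zeta_f=z$.

\subsection{Distributed Optimization on Fixed Graphs}

On a fixed graph, the conservation law constrains the time integral of the disagreement.

\begin{theorem}\label{thm:speed}
Run an exact protocol with Laplacian coupling on a fixed, strongly connected, weight-balanced graph, with all $t_i=0$. Suppose that the execution is convergent and that $\|m_i(t)-m_j(t)\|\le Be^{-t/\tau}$ for all $i,j,t$. Let $\Lambda$ be either $S(\bxi^*)$ or $\Lambda(m^*)$. Then
\begin{equation}\label{eq:bode}
\Lambda\int_0^\infty(m_i-\bar m)\,dt=-\sum_{j}L^\dagger_{ij}\nabla f_j(x^*)\qquad\text{for all }i.
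\end{equation}
In particular, take the undirected path with unit weights and $n$ even. Give its first half the cost $q_{-b}$ and its second half the cost $q_b$, where $\|b\|=1$. Then
\begin{equation}\label{eq:tradeoff}
\|\Lambda\|\,B\,\tau\ \ge\ n^2/4 .
\end{equation}
If the protocol is simple, then $B\tau\ge cn^2$ with $c>0$ independent of $n$.
\end{theorem}

For simple protocols with $B$ bounded, neither local memory nor nonlinear adaptation improves on the quadratic time of plain averaging. This answers, for the present class, the question about memory raised in~\cite{OT}. The model there is different, since it is in discrete time and allows graph-dependent updates. A protocol tuned to $n$ may be faster, but by~\eqref{eq:tradeoff} it must pay proportionally in message amplitude or in sensitivity to disturbances.

\subsection{Distributed Optimization over Nonlinear Links}

One might hope that rich enough agents can compensate for a nonlinear link. In general they cannot.

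\begin{theorem}\label{thm:links}
Let $d=k=K=1$ and $\Gamma(m,m')=g(m'-m)$ with $g$ odd. If an exact protocol with this coupling exists, then $g$ is linear on a neighborhood of zero. In particular, none exists for $g=\sin$ or $g=\tanh$, whatever the dimension of the agents' states.
\end{theorem}

\subsection{Distributed Optimization on Undirected Graphs}

In this subsection, all executions are restricted to symmetric $A(t)$, including those in Assumption~\ref{as:protocol} and in the definition of exactness. This admits one more type of conserved flow, analogous to angular momentum.

\begin{theorem}\label{thm:undirected}
A protocol with Laplacian coupling is exact on undirected networks if and only if, for every eventually complete execution, there are a matrix $\Lambda$ and a skew-symmetric bilinear map $\Omega:\R^k\times\R^k\to\R^d$ such that
\[
\nabla f_i(y^*)=\int_0^\infty\big(\Lambda v_i+\Omega(m_i,v_i)\big)\,dt\qquad\text{for all }i .
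\]
\end{theorem}

The second term cannot be dropped. Let $d=1$ and $\F=\{q_b\}$. Give agent $i$ the state $(w_i,y_i)\in(0,\infty)\times\R$, with $w_i(0)\in[1,2]$ and $y_i(0)=b_i$, and the message $m_i=(w_i,w_iy_i)$. Writing $v_i=(v_i^1,v_i^2)$, set
\[
\dot w_i=v_i^1,\qquad \dot y_i=w_iv_i^2-w_iy_iv_i^1=\sum_ja_{ij}w_iw_j(y_j-y_i).
\]
Both equations are symmetric averaging dynamics, so Assumption~\ref{as:protocol} and exactness hold.

Take four agents with $(w_i(0),b_i)=(1,\pm1),(2,\pm1)$. Link the agents with equal $w_i$ until time $T$, and then use the complete graph. As $T\to\infty$, we have $z_i(\infty)\to(\frac32-w_i(0),\,-b_i/w_i(0))$, while $\nabla f_i(x^*)=-b_i$. These three quantities, viewed as vectors indexed by $i$, are linearly independent. Hence, for large $T$, no matrix $\Lambda$ satisfies $\nabla f_i(x^*)=\Lambda z_i(\infty)$ for all $i$.

\section{Technical Details and Proofs}\label{sec:proofs}

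We use the weighted complete graphs $a_{ij}=\omega_j$, with $\omega$ near $\omega^0=(1/n,\dots,1/n)$. Let $\Pi(\bxi,\omega)$ be the limit of the solution from $\bxi$ on such a graph, and let $\rho(\bxi,\omega)=\sum_i\nabla f_i(y_i(\infty))$. We omit the argument $\omega^0$. By Lemma~\ref{lem:limit}, both maps are $C^1$ near $(\bxi^*,\omega^0)$ when $\bxi^*$ is stable.

\subsection{Proof of Theorem~\ref{thm:main}}

If~\eqref{eq:law} holds, then summing over $i$ and using weight balance gives $\nabla F(y^*)=0$. So the protocol is exact.

Suppose now that the protocol is exact. Any execution can be switched to the complete graph once all its agents have started. Hence
\begin{equation}\label{eq:zero}
\rho(\bxi(T))=0\qquad\text{for every execution and every }T\ge\max_it_i .
\end{equation}

Fix an eventually complete execution $\bxi(\cdot)$ with limit $\bxi^*$. Let $\Psi(T,t)$ be the transition matrix of its variational equation. For $t\ge t_i$, let $G_i(t)$ be the block column whose $i$th block is $D_vp_{f_i}(\xi_i(t),v_i(t))$ and whose other blocks vanish. Define
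\[
\lambda_i(t)=D\rho(\bxi(T))\,\Psi(T,t)\,G_i(t)\in\R^{d\times K},
\]
where $T\geq t$ is large. This does not depend on $T$, because $\rho$ is constant along solutions on the complete graph. It is right-continuous in $t$.

Suppose that terms $\eps\,\delta v_i+o(\eps)$ are added to the received signals on $[0,T]$. By variation of constants, the first variation $\delta\bxi$ of the state satisfies
\begin{equation}\label{eq:variation}
D\rho(\bxi(T))\,\delta\bxi(T)=\sum_i\int_{t_i}^T\lambda_i(t)\,\delta v_i(t)\,dt .
\end{equation}
The same construction applies to the constant solution $\bxi^*$ on the complete graph. It yields constant matrices, which we denote by $\lambda_i(\infty)$. In particular, $\lambda_1(\infty)=S(\bxi^*)$.

Our first lemma varies the number of copies of an agent.

\begin{lemma}\label{lem:copy}
For every $i$, we have $\nabla f_i(x^*)=\int_{t_i}^\infty\lambda_i(t)v_i(t)\,dt$.
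\end{lemma}
\begin{proof}
Fix a large $T$ and a positive integer $M$, and put $\eps=1/M$. Build an execution with $M_j$ copies of agent $j$, where $M_i=M+1$ and $M_j=M$ for $j\ne i$. Copies inherit the cost, the initial state and the starting time. Before time $T$, each copy of $j$ listens to each copy of $l$ with weight $Ma_{jl}(t)/(M_jM_l)$. From time $T$ on, the graph is complete.

Before $T$, the row and column sums at a copy of $j$ are $\frac M{M_j}\sum_la_{jl}$ and $\frac M{M_j}\sum_la_{lj}$. So the network is weight-balanced.

By uniqueness of solutions, all copies of $j$ share one state $\xi_j^\eps$. Before $T$, the configuration $\bxi^\eps$ follows the original dynamics with $v_i$ divided by $1+\eps$. After $T$, it follows the weighted complete graph with $\omega_j^\eps=(1+\eps\delta_{ij})/(n+\eps)$. By exactness, the estimates converge to a point $x^\eps$ with $\nabla F(x^\eps)+\eps\nabla f_i(x^\eps)=0$. That is,
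\[
\rho(\bxi^\eps(T),\omega^\eps)=-\eps\nabla f_i(x^\eps).
\]
The left side is a $C^1$ function of real $\eps$ near zero, and it vanishes at zero. Also, $x^\eps\to x^*$ by continuity of $\Pi$. Divide by $\eps$, let $M\to\infty$, and use~\eqref{eq:variation} with $\delta v_i=-v_i$. This gives
\[
-\int_{t_i}^T\lambda_iv_i\,dt+D_\omega\rho(\bxi(T),\omega^0)\,\frac{d\omega^\eps}{d\eps}\Big|_{\eps=0}=-\nabla f_i(x^*).
\]
Since $\bxi^*$ is an equilibrium for every $\omega$, we have $D_\omega\rho(\bxi^*,\omega^0)=0$. Letting $T\to\infty$ proves the claim.
\end{proof}

A \emph{snapshot} is a pair $\alpha=(i,t)$ with $t_i\le t\le\infty$. We write $m_\alpha=m_i(t)$ and $\lambda_\alpha=\lambda_i(t)$. The second lemma relates snapshots taken at different times.

\begin{lemma}\label{lem:cycle}
For $r\geq2$ and any snapshots $\alpha_1,\dots,\alpha_r$, with $\alpha_{r+1}=\alpha_1$,
\[
\sum_{l=1}^r\lambda_{\alpha_l}\Gamma(m_{\alpha_l},m_{\alpha_{l+1}})=0 .
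\]
\end{lemma}
\begin{proof}
Write $\alpha_l=(i_l,\tau_l)$, with indices $l$ taken modulo $r$. We work with $r$ copies of the whole execution, and mark objects of this $rn$-agent system by a hat.

The configuration $\hat\bxi^*=(\bxi^*,\dots,\bxi^*)$ is at rest. It is the limit of $r$ unlinked copies, so it is stable and $\hat\rho$ is $C^1$ near it. The function $\hat\rho$ is symmetric in the copies, and $\hat\rho(\bxi,\dots,\bxi)=r\rho(\bxi)$. Therefore
\begin{equation}\label{eq:additive}
D\hat\rho(\hat\bxi^*)(\delta\bxi^1,\dots,\delta\bxi^r)=\sum_{l=1}^rD\rho(\bxi^*)\,\delta\bxi^l .
\end{equation}

Let copy $l$ follow $\bxi^l(s)=\bxi(\tau_l+s)$ for $s\ge0$, with its graph shifted accordingly. If $\tau_l=\infty$, this is the constant solution $\bxi^*$ on the complete graph. Fix $\theta>0$. During $0\le s<\theta$, let agent $i_l$ of copy $l$ also listen to agent $i_{l+1}$ of copy $l+1$, with weight $\eps\ge0$. The added links form a cycle, so weight balance is preserved. Call the resulting trajectory $\hat\bxi^\eps$.

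We claim that $\hat\rho(\hat\bxi^\eps(T))=0$ for each large $T$ and all sufficiently small $\eps\ge0$. If every $\tau_l$ is finite, the trajectory is part of an execution in which copy $l$ is delayed by $\max_j\tau_j-\tau_l$. The claim is then~\eqref{eq:zero}. Otherwise, replace each infinite $\tau_l$ by a finite value and let that value tend to infinity. The claim passes to the limit, by continuous dependence on $[0,T]$ and continuity of $\hat\rho$ near $\hat\bxi^*$.

Differentiating at $\eps=0$ gives $D\hat\rho(\hat\bxi^0(T))\,\delta\hat\bxi(T)=0$. As $T\to\infty$, we have $\hat\bxi^0(T)\to\hat\bxi^*$, and the variations $\delta\bxi^l(T)$ stay bounded by Lemma~\ref{lem:limit}. So~\eqref{eq:additive} and the continuity of $D\hat\rho$ and $D\rho$ give
\[
\sum_{l}D\rho(\bxi^l(T))\,\delta\bxi^l(T)\longrightarrow0 .
\]
By~\eqref{eq:variation}, applied to each copy, the left side equals
\[
\int_0^\theta\sum_l\lambda_{i_l}(\tau_l+s)\,\Gamma\big(m_{i_l}(\tau_l+s),m_{i_{l+1}}(\tau_{l+1}+s)\big)\,ds .
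\]
This does not depend on $T$, so it vanishes. Divide by $\theta$ and let $\theta\downarrow0$.
\end{proof}

We can now finish the proof. Let $o=(1,\infty)$, so that $\chi(m)=\lambda_o\Gamma(m_o,m)$. Lemma~\ref{lem:cycle} for the pair $(\beta,o)$ gives $\lambda_\beta\Gamma(m_\beta,m_o)=-\chi(m_\beta)$. For the triple $(\alpha,\beta,o)$ it then gives
\begin{equation}\label{eq:edge}
\lambda_\alpha\Gamma(m_\alpha,m_\beta)=\chi(m_\beta)-\chi(m_\alpha)\qquad\text{for all snapshots }\alpha,\beta .
\end{equation}
Hence $\lambda_iv_i=\sum_ja_{ij}(\chi(m_j)-\chi(m_i))$, and Lemma~\ref{lem:copy} yields~\eqref{eq:law}.\qed

\subsection{Proof of Theorem~\ref{thm:tracker}}

\emph{Part (a).} Here $\chi(m)=S(\bxi^*)(m-m^*)$. For eventually complete executions, the first equality in~\eqref{eq:linear} is therefore~\eqref{eq:law}.

Now take any convergent execution, and switch it to the complete graph at a large time $T$. The new limit $\Pi(\bxi(T))$ tends to $\bxi^*$ as $T\to\infty$. Consequently, the estimates at $\bxi^*$ equal $x^*$, and $S(\Pi(\bxi(T)))\to S(\bxi^*)$. By~\eqref{eq:stable}, the integral of $\|v_i\|$ after the switch is $O(\|\bxi(T)-\bxi^*\|)$. Letting $T\to\infty$ gives the first equality whenever the $z_i(\infty)$ exist.

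Fix $m^*$. For each execution $E$ as in the statement, let $\mathcal A_E$ be the affine space of matrices $\Lambda$ with $\Lambda z_i(\infty)=\nabla f_i(x^*)$ for all $i$. Run finitely many such executions side by side, without links. Their limit messages agree, so the union is convergent. By the preceding paragraph its limiting estimates all equal its minimizer, so all the parts have that same minimizer. The sensitivity of the union then lies in each of the corresponding $\mathcal A_E$.

Thus every finite intersection of the spaces $\mathcal A_E$ is nonempty. A finite intersection of least dimension is contained in all of them. Choose $\Lambda(m^*)$ in it.

\emph{Parts (b) and (c).} Let $H_f$ be the set of pairs $(\xi_i(t),z_i(t))$, with $t\geq t_i$, attained by agents with cost $f$ in any execution. Put
\[
Z_0=\operatorname{span}\{z-z' : (\xi,z),(\xi,z')\in H_f\text{ for some }f,\xi\}\subseteq\R^k,
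\]
and choose a matrix $C$ with kernel $Z_0$. Setting $\zeta_f(\xi)=Cz$ for $(\xi,z)\in H_f$ is unambiguous, and gives~\eqref{eq:state}. Weight balance gives $\sum_iz_i=0$. It remains to prove (c) and the rank bound.

Choose finitely many of the differences $z-z'$ that span $Z_0$. Run the executions that realize them side by side, with delays chosen so that all the relevant pairs occur at one time $T_0$. Discard the agents that have not started by then. This defines $E_0$. Each chosen difference equals $z_i(T_0)-z_j(T_0)$ for two agents $i,j$ that have the same cost and the same state at $T_0$.

Let $E$ be an eventually complete execution in which some agents begin with $E_0$, and take such a pair $i,j$. Form $E'$ by exchanging the indices $i$ and $j$ in $A(t)$ for $t\ge T_0$. After $T_0$, agent $i$ of $E'$ follows the trajectory of agent $j$ of $E$. So the two executions have the same limit message $m^*$, and
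\[
z_i'(\infty)-z_j(\infty)=z_i(T_0)-z_j(T_0).
\]
Since $f_i=f_j$, part (a) shows that $\Lambda(m^*)$ annihilates the left side. Hence $\Lambda(m^*)$ vanishes on $Z_0$, and so it factors through $C$.

Let $e_1,\dots,e_d$ be the standard basis, and apply this to $E_0$ together with agents whose costs are $q_0,q_{e_1},\dots,q_{e_d}$. As $\nabla q_0-\nabla q_{e_l}=e_l$, equation~\eqref{eq:linear} shows that $\Lambda(m^*)$ has rank $d$. So $C$ has rank at least $d$.

Finally, any prescribed point can be made the minimizer by adding to $E_0$ one agent with a suitable cost $q_b$. For a simple protocol, this realizes every limit message.\qed

\subsection{Proof of Theorem~\ref{thm:explicit}}

Every solution on the complete graph enters a neighborhood in which Lemma~\ref{lem:limit} applies. Hence the limit maps, and in particular $Y_f$, are $C^1$ everywhere. Appending $z_i$ to the state preserves~\eqref{eq:stable}, so $z_i(\infty)$ is also $C^1$ in the initial configuration.

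Given $x\in\R^d$, run $d+1$ agents on the complete graph, with costs $q_{x-e_1},\dots,q_{x-e_d}$ and $q_{x+e_1+\dots+e_d}$ and with initial states given by $\xi^0$. The minimizer is $x$, and the first $d$ gradients there are $e_1,\dots,e_d$. So~\eqref{eq:linear} gives
\[
\Lambda(x)\,[\,z_1(\infty)\ \cdots\ z_d(\infty)\,]=I .
\]
Thus $\Lambda(x)^{-1}$ exists and is $C^1$ in $x$.

Fix an execution, an agent $i$ and a time $T\geq t_i$, and discard the agents that have not started by $T$. For $s\in[0,1]$ and $b\in\R^d$, modify the execution as follows. Multiply all weights before $T$ by $s$. At time $T$, isolate agent $i$ forever. Place the other agents on a complete graph, together with a new agent with cost $q_b$ and state $\xi^0(b)$. The estimate of agent $i$ converges to some $y(s)$, and the other estimates converge to some $y'(s,b)$. Both limits are continuous in their arguments.

If $y'(s,b)=y(s)$, the modified execution is convergent. Then $y(s)$ is its minimizer, which means that $b=y(s)+\nabla F(y(s))$. So the zeros of $b\mapsto y'(s,b)-y(s)$ are bounded, uniformly in $s$.

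For $s=0$, agent $i$ never communicates, and the other agents form an execution of their own. By exactness, $y'(0,\cdot)$ is the inverse of the diffeomorphism $y\mapsto y+\sum_{j\ne i}\nabla f_j(y)$ of $\R^d$. Hence $y'(0,\cdot)-y(0)$ has nonzero Brouwer degree on large balls. By homotopy invariance, there is a $b$ with $y'(1,b)=y(1)$.

Apply~\eqref{eq:linear} to that execution. There, $y(1)=Y_{f_i}(\xi_i(T))$ and $z_i(\infty)=z_i(T)$. We obtain $\nabla f_i(y(1))=\Lambda(y(1))z_i(T)$, as claimed.\qed

\subsection{Proof of Theorem~\ref{thm:speed}}

The kernel of $L$ consists of the constant vectors, so $m_i-\bar m=-\sum_jL_{ij}^\dagger v_j$. Integrating and applying~\eqref{eq:linear} gives~\eqref{eq:bode}.

On the path, $x^*=0$ and $\sum_{i\le l}v_i=m_{l+1}-m_l$ for $l<n$. So~\eqref{eq:linear} gives $\Lambda\int_0^\infty(m_{l+1}-m_l)\,dt=\min\{l,n-l\}\,b$. Summing over $l$, we get
\[
\Lambda\int_0^\infty(m_n-m_1)\,dt=\frac{n^2}{4}\,b,
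\]
which implies~\eqref{eq:tradeoff}. For a simple protocol, $m^*$ is the same for all $n$, and so is $\Lambda(m^*)$.\qed

\subsection{Proof of Theorem~\ref{thm:links}}

Run two agents with costs $q_1$ and $q_{-1}$ on the complete graph. Their gradients at $x^*=0$ are nonzero. By~\eqref{eq:law}, $\chi$ is nonzero at some message of some agent $i$. Since $\chi(m_i^*)=0$, the function $\chi$ is not constant on the interval $I=\{m_i(t):0\le t\le\infty\}$.

By~\eqref{eq:edge}, for each $m\in I$ there is a number $\lambda(m)$ such that
\[
\lambda(m)\,g(m'-m)=\chi(m')-\chi(m)\qquad\text{for all }m'\in I .
\]
For $m$ in the interior of $I$, differentiate twice in $m'$ at $m'=m$. As $g$ is odd, $\chi''(m)=\lambda(m)g''(0)=0$. So $\chi$ is affine on $I$, with nonzero slope. The displayed identity then shows that $\lambda(m)\neq0$ and that $g$ is linear on $I-m$, which is a neighborhood of zero.\qed

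\subsection{Proof of Theorem~\ref{thm:undirected}}

For sufficiency, note that $\Omega(m_i,v_i)=\sum_ja_{ij}\Omega(m_i,m_j)$. When $A$ is symmetric, both this term and $\Lambda v_i$ sum to zero over $i$.

For necessity, observe that the constructions in Lemma~\ref{lem:copy}, and in Lemma~\ref{lem:cycle} with $r=2$, preserve symmetry. So both conclusions remain valid, and
\[
(\lambda_\alpha-\lambda_\beta)(m_\beta-m_\alpha)=0\qquad\text{for all snapshots }\alpha,\beta .
\]
We follow the classical argument that identifies infinitesimal rigid motions. Put $\tilde\lambda_\alpha=\lambda_\alpha-\lambda_o$ and $\tilde m_\alpha=m_\alpha-m_o$. Taking $\beta=o$ gives $\tilde\lambda_\alpha\tilde m_\alpha=0$. Expanding the identity then gives
\[
\tilde\lambda_\alpha\tilde m_\beta=-\tilde\lambda_\beta\tilde m_\alpha .
\]
Let $\mathcal W$ be the span of the vectors $\tilde m_\alpha$. For $w\in\mathcal W$ and finite combinations, define
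\[
\Omega\Big(\sum_\alpha c_\alpha\tilde m_\alpha,\,w\Big)=\sum_\alpha c_\alpha\tilde\lambda_\alpha w .
\]
This is well defined. Indeed, if $\sum c_\alpha\tilde m_\alpha=0$, then $\sum c_\alpha\tilde\lambda_\alpha\tilde m_\beta=-\tilde\lambda_\beta\sum c_\alpha\tilde m_\alpha=0$ for all $\beta$. The map $\Omega$ is bilinear and skew-symmetric, and we extend it to $\R^k$ by orthogonal projection onto $\mathcal W$.

Since $v_i\in\mathcal W$, we have $\lambda_iv_i=\lambda_ov_i+\Omega(m_i-m_o,v_i)$. Lemma~\ref{lem:copy} gives the result, with $\Lambda=\lambda_o-\Omega(m_o,\cdot)$.\qed

\section{Conclusions and future work}\label{sec:concl}

We have shown that conservation of a Laplacian flow, which is an axiom in~\cite{TG}, is a consequence of exactness for smooth, anonymous, exponentially semistable protocols on switching networks. Limitations that follow from conservation therefore apply to every algorithm in this class.

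The results do not cover diminishing step-sizes, discontinuous couplings or agents with identifiers. Nor do they cover dynamics whose equilibria depend on the graph, such as the saddle-point dynamics of~\cite{WE}. It would be interesting to know which weaker law survives under subexponential stability, and whether the functions $\zeta_f$ of Theorem~\ref{thm:tracker} can always be chosen continuous.

\appendix
\section*{Appendix}

The following lemma is a version of the smoothness of the asymptotic phase near a normally hyperbolic manifold of equilibria. We derive it directly from Definition~\ref{def:rest}. Let $V(\bxi,\omega)$ be the vector field~\eqref{eq:protocol} with $a_{ij}=\omega_j$, and let $\varphi_t(\bxi,\omega)$ be its flow.

\begin{lemma}\label{lem:limit}
Let $\bxi^*$ be a stable rest configuration. On a neighborhood of $(\bxi^*,\omega^0)$, the flow $\varphi_t$ converges uniformly to a map $\Pi$ whose values are rest configurations. The derivatives $D\varphi_t$ with respect to $(\bxi,\omega)$ are uniformly bounded and converge uniformly. In particular, $\Pi$ is $C^1$.
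\end{lemma}
\begin{proof}
Translate $\bxi^*$ to the origin. In the first two steps, $\omega=\omega^0$.

\emph{Step 1: the linearization.} Let $J=D_{\bxi}V(0)$. By~\eqref{eq:stable}, both $\Pi(\bxi)$ and $\varphi_t(\bxi)$ are $O(\|\bxi\|)$, uniformly in $t$. Since $V(\Pi(\bxi))=0$, it follows that $\|V(\varphi_t(\bxi))\|\le c'e^{-\gamma t}\|\bxi\|$. Differentiating at zero gives $\|Je^{Jt}\|\le c'e^{-\gamma t}$. So $e^{Jt}$ converges. The space therefore splits as $X_0\oplus X_s$, where $X_0=\ker J$ and the restriction of $J$ to the invariant subspace $X_s$ is Hurwitz. Let $P_0,P_s$ be the associated projections.

\emph{Step 2: the manifold of rest configurations.} By the implicit function theorem, the zeros of $P_sV$ near the origin form a $C^2$ graph $\mathcal M=\{a+\sigma(a)\}$ over a neighborhood of zero in $X_0$, with $\sigma(0)=0$ and $D\sigma(0)=0$. This graph contains every nearby rest configuration. We prove the reverse inclusion.

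By~\eqref{eq:stable}, $\Pi$ is a uniform limit of continuous maps near zero, so it is continuous there. For $a\in X_0$ and fixed $t$, we have $\varphi_t(a)=a+o(\|a\|)$. Hence
\[
\limsup_{a\to0}\frac{\|\Pi(a)-a\|}{\|a\|}\le ce^{-\gamma t}\qquad\text{for every }t,
\]
and so $\Pi(a)=a+o(\|a\|)$. Take a small $\delta>0$ and $a'\in X_0$ with $\|a'\|\le\delta/2$. The map $a\mapsto a'+a-P_0\Pi(a)$ sends the closed $\delta$-ball of $X_0$ into itself. By Brouwer's theorem, $P_0\Pi(a)=a'$ for some $a$ in that ball. Thus $a'+\sigma(a')=\Pi(a)$ is at rest. After shrinking $\mathcal M$, we conclude that $V(\cdot,\omega)=0$ on $\mathcal M$ for every $\omega$.

\emph{Step 3: uniform convergence.} Use the coordinates $a=P_0\bxi$ and $s=P_s\bxi-\sigma(a)$. In these coordinates the vector field is $C^1$ and vanishes for $s=0$. Hence
\[
\dot a=B_1(a,s,\omega)s,\qquad\dot s=B_2(a,s,\omega)s,
\]
with $B_1,B_2$ continuous and $B_2(0,0,\omega^0)=J|_{X_s}$. A quadratic Lyapunov function for $J|_{X_s}$ is also one for all nearby values of $B_2$. So $s$ and $\dot a$ decay at a uniform exponential rate $\gamma_1>0$, with bounds proportional to $\|s(0)\|$. Solutions from a smaller neighborhood therefore remain in the chart and converge to points $\Pi(\bxi,\omega)\in\mathcal M$, with $\|\varphi_t-\Pi\|\le c_1e^{-\gamma_1t}$.

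\emph{Step 4: derivatives.} Put $J_\infty=D_{\bxi}V(\Pi(\bxi,\omega),\omega)$. In the above coordinates this matrix is $\left(\begin{smallmatrix}0&B_1\\0&B_2\end{smallmatrix}\right)$. So, uniformly,
\[
\|e^{J_\infty t}\|\le c_2,\qquad\|J_\infty e^{J_\infty t}\|\le c_2e^{-\gamma_1t}.
\]
Since $V$ is $C^2$ and $D_\omega V=0$ on $\mathcal M$, the derivative $\Delta(t)=D\varphi_t$ satisfies
\[
\dot\Delta=J_\infty\Delta+R(t),\qquad\|R(t)\|\le c_3e^{-\gamma_1t}(1+\|\Delta(t)\|).
\]
Variation of constants and Gronwall's inequality show that $\Delta$ is uniformly bounded. Finally,
\[
\dot\Delta(t)=J_\infty e^{J_\infty t}\Delta(0)+\int_0^tJ_\infty e^{J_\infty(t-\tau)}R(\tau)\,d\tau+R(t)
\]
has norm at most $c_4(1+t)e^{-\gamma_1t}$. Hence $\Delta$ converges uniformly.
\end{proof}

\end{document}
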